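\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vecu}{\bm{u}}
\newcommand{\vecU}{\bm{U}}
\newcommand{\vecV}{\bm{V}}
\newcommand{\vecX}{\bm{X}}
\newcommand{\copb}{\mathbb{C}_n^{\beta}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\Cn}{C^{(n)}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
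\newcommand{\HS}{\mathrm{HS}}

\theoremstyle{definition}
\newtheorem{Cond}{Condition}[section]
\newtheorem{Alg}[Cond]{Algorithm}
\theoremstyle{plain}
\newtheorem{Thm}[Cond]{Theorem}
\newtheorem{Prop}[Cond]{Proposition}
\newtheorem{Lem}[Cond]{Lemma}

\title{Asymptotically Exact Resampling from an Unknown Copula:\\ The Sharp Sampling Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points drawn from the empirical beta copula are not jointly distributed as a sample from the true copula $C$. We ask how many points can be generated from the ranks of $n$ observations if their joint law is to be close to that of a genuine sample in total variation. The critical number is $e(C)\,n$, where $e(C)$ is the smallest asymptotic efficiency of a linear rank statistic relative to the sample mean that known margins would allow. For smaller sampling fractions, a rejective version of the smoothed beta bootstrap makes the asymptotic error arbitrarily small. For larger ones, no scheme does so locally uniformly in $C$. We obtain the exact local minimax error for every fraction below one. The lower bound holds for every copula. The upper bound requires a density with finite weighted Fisher information. Locally finite information is enough if the output is censored at a fixed small distance from $0$ and $1$, and the critical fraction then tends to $e(C)$ as that distance tends to zero. This version covers the Gauss, Clayton and Gumbel--Hougaard families. For Gauss copulas we compute $e(C)$; in dimension two it always exceeds $1/3$.
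\end{abstract}

\section{Introduction}

Consider independent random vectors $\vecX_1,\dots,\vecX_n$ in $\bbR^d$, $d\ge2$, with common continuous margins $F_1,\dots,F_d$ and copula $C$, all unknown. The vectors $\vecU_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ form a sample from $C$, but they cannot be observed. What can be observed are their ranks,
\[
 R_{ij}=\sum_{l=1}^n\ind\{X_{lj}\le X_{ij}\},\qquad i\in\{1,\dots,n\},\ j\in\{1,\dots,d\}.
\]
It is tempting to rebuild the sample by simulation. For each $j$, let $T_{1j}<\dots<T_{nj}$ be the order statistics of $n$ new independent uniform variables, and define the \emph{rearranged sample}
\begin{equation}\label{eq:rearr}
 \vecV_i=(T_{R_{i1},1},\dots,T_{R_{id},d}),\qquad i\in\{1,\dots,n\}.
\end{equation}
Kiriliouk, Segers and Tsukahara \cite[Section~3.2]{KST} recount that the hope of using \eqref{eq:rearr} as a bootstrap sample was not quite borne out, but that it led to the empirical beta copula \cite{SST}. They go on to prove that independent draws from that copula reproduce the limit law of the empirical copula process.

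This paper takes up a strong form of the original hope. Can the ranks be turned into $m$ points whose \emph{joint law} is close in total variation to that of $\vecU_1,\dots,\vecU_m$? If so, every procedure that is valid with known margins can be applied to these points, whatever statistic it uses, and no separate analysis of its rank-based version is needed. Sampling independently from an estimate of $C$ cannot be expected to achieve this when $m$ is proportional to $n$, because the error of the estimate is added to the sampling error.

We show that it can be done for $m=\lfloor\kappa n\rfloor$, and we find exactly for which $\kappa$. The threshold is a variance ratio $e(C)$. Thus the only obstruction is an elementary one: averages over the new points cannot be more accurate than the corresponding rank statistics. We also find the smallest possible error between the threshold and $\kappa=1$, and an explicit algorithm that approaches it. The negative result holds for all copulas. The positive result needs one square-integrable derivative of the root density, whatever the dimension. If this fails only near the boundary, as for the Gauss, Clayton and Gumbel--Hougaard families, the result holds after censoring the output at an arbitrarily small fixed level.

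Section~\ref{sec:review} recalls earlier work. Section~\ref{sec:main} contains the lower bound, the algorithm and the minimax theorem. In Section~\ref{sec:families} we study when $e(C)$ is positive and compute it for Gauss copulas. Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Review on sampling and estimation from ranks}
\label{sec:review}

We identify a copula with its probability measure, write $C\phi=\int\phi\,\diff C$, and let $\vecU$ have law $C$.

\subsection{Rearranged samples and the empirical beta copula}

Rearranging independent samples according to given ranks goes back to Iman and Conover \cite{IC}. Mainik \cite{Mainik} proves consistency and, under further conditions, a root-$n$ rate for the resulting distribution of the sum of the components. The empirical beta copula $\copb$ of \cite{SST} is the conditional law, given the data, of a randomly chosen point of \eqref{eq:rearr}. It is a copula with a polynomial density. The smoothed beta bootstrap \cite[Algorithm~3.2]{KST} draws independently from $\copb$. Its consistency for the empirical copula process \cite[Proposition~3.3]{KST} is extended to data-adaptive smoothers in \cite{KY}. These results concern particular statistics of the generated points, not their joint law.

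\subsection{The cost of unknown margins}

For a continuously differentiable $\phi\colon[0,1]^d\to\bbR$, put
\begin{equation}\label{eq:M}
 M_j\phi(t)=\E[\partial_j\phi(\vecU)\,\ind\{U_j\le t\}],\qquad
 \phi^C(\vecu)=\phi(\vecu)-\sum_{j=1}^dM_j\phi(u_j).
\end{equation}
For a vector $\phi$ of such functions, define the matrices
\begin{equation}\label{eq:matrices}
 \Omega=\Cov\phi(\vecU),\qquad \Sigma=\Cov\phi^C(\vecU),\qquad \Xi=\sum_{j=1}^d\Cov M_j\phi(U_j).
\end{equation}
The mean of the $\phi(\vecU_i)$ has covariance $\Omega/n$. It is classical that its rank-based counterpart has asymptotic covariance $\Sigma/n$; see \cite{RSZ,RWZ}. Ranking may reduce the variance \cite{GS}, but it cannot do so when $\phi$ is orthogonal to all functions of a single coordinate. Such functions are the efficient influence functions when the margins are known \cite{BRW}. For the parameters of Gauss copulas, the information available from ranks is found in \cite{KW,HNW}.

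Our question compares the two settings for all decision problems at once: the minimax error studied below is Le Cam's deficiency \cite{LeCam}. Comparisons and deficiencies of finite-dimensional Gaussian shifts are known \cite{HT,Swensen}, and our formula has the form which that theory suggests. The difficulty is to attain it over nonparametric classes of copulas. A related question, that of enlarging a sample which is observed directly, is studied in \cite{AGHSV}.

\section{Resampling in total variation}
\label{sec:main}

Fix $\kappa>0$ and put $m=\lfloor\kappa n\rfloor$. A \emph{scheme} $\cA$ is a randomized map from the ranks to $m$ points $\vecV_1^{\#},\dots,\vecV_m^{\#}$ of $[0,1]^d$. Fix also a censoring level $\eps\in[0,1/(2d))$, and let $[\vecu]_\eps$ be the point with coordinates $(u_j\vee\eps)\wedge(1-\eps)$. For $\eps=0$ nothing is censored. The error of $\cA$ at $C$ is
\[
 \Delta_n(\cA,C)=\dtv\bigl\{\operatorname{law}([\vecV_1^{\#}]_\eps,\dots,[\vecV_m^{\#}]_\eps),\
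 \operatorname{law}([\vecU_1]_\eps,\dots,[\vecU_m]_\eps)\bigr\},
\]
where $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$ and the laws are unconditional.

Let $\cF_\eps$ be the set of functions $\phi$ on $[0,1]^d$ that have a Lipschitz gradient and satisfy $\phi(\vecu)=\phi([\vecu]_\eps)$. The \emph{critical fraction} is
\begin{equation}\label{eq:e}
 e_\eps(C)=\sup\{s\ge0\colon s\Var\phi^C(\vecU)\le\Var\phi(\vecU)\text{ for all }\phi\in\cF_\eps\},
 \qquad e(C)=e_0(C).
\end{equation}
Further, put
\begin{equation}\label{eq:delta}
 \delta_\eps(\kappa,C)=\sup_\phi\ \dtv\{\cN(0,\kappa\Sigma),\cN(0,\Omega)\},
\end{equation}
where $\phi$ ranges over the finite vectors of functions in $\cF_\eps$ for which $\kappa\Sigma-\Omega$ is positive definite, and $\sup\emptyset=0$. Clearly,
\[
 \delta_\eps(\kappa,C)=0\quad\text{if and only if}\quad\kappa\le e_\eps(C).
\]
The positive results use the following assumption.

\begin{Cond}\label{cond:info}
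The copula $C$ has a density $c$ such that $\sqrt c$ is weakly differentiable on $(0,1)^d$, and the Fisher informations
\[
 I_j(t)=4\int(\partial_j\sqrt c\,)^2\big|_{u_j=t}\ \prod_{l\ne j}\diff u_l,\qquad j\in\{1,\dots,d\},
\]
are locally integrable on $(0,1)$. If $\eps=0$, then also $\int_0^1t(1-t)I_j(t)\,\diff t<\infty$ for all $j$.
\end{Cond}

The density may vanish or be unbounded. Let $\sC_\eps$ be the set of these copulas. We give it the metrizable topology in which $\Cn\to C$ means that the densities satisfy $\sqrt{c_n}\to\sqrt c$ in $L^2$ and
\[
 \int q(u_j)\,(\partial_j\sqrt{c_n}-\partial_j\sqrt c\,)^2\,\diff\vecu\to0,\qquad j\in\{1,\dots,d\}.
\]
Here $q(t)=t(1-t)$ if $\eps=0$, while $q$ ranges over the indicators of compact subintervals of $(0,1)$ if $\eps>0$.

For such copulas, \eqref{eq:delta} is a finite-dimensional quantity. Let $H_\eps$ be the subspace of $L^2(C)$ consisting of the centered functions of $[\vecu]_\eps$. A function is regarded as an element of $H_\eps$ after subtracting its mean.

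\begin{Prop}\label{prop:spectrum}
Let $C\in\sC_\eps$ and $\kappa<1$. The form $\phi\mapsto\Var\phi^C(\vecU)$ on $\cF_\eps$ is given by a bounded self-adjoint operator $\cS$ on $H_\eps$. The spectrum of $\cS$ above $1/\kappa$ consists of finitely many eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, counted with multiplicity, and
\[
 \delta_\eps(\kappa,C)=\dtv\bigl\{\cN\bigl(0,\operatorname{diag}(\kappa\lambda_1,\dots,\kappa\lambda_N)\bigr),\ \cN(0,I_N)\bigr\}.
\]
\end{Prop}

\subsection{A lower bound for all schemes}

For a polynomial $h$ with $Ch=0$ and $\|h\|_\infty<1$ on $[0,1]^d$, let $C_h$ be the copula of the distribution $(1+h)\,\diff C$. A \emph{local perturbation} of $C$ is a sequence $C_{h_n}$ in which the $h_n$ have bounded degree and $\|h_n\|_\infty=O(n^{-1/2})$.

\begin{Thm}\label{thm:lower}
Let $C$ be any copula, let $\kappa>0$, and let $\delta'<\delta_\eps(\kappa,C)$. For every sequence of schemes $\cA_n$, which may depend on $C$, there is a local perturbation of $C$ such that
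\[
 \liminf_{n\to\infty}\Delta_n(\cA_n,C_{h_n})\ge\delta'.
\]
If $C\in\sC_\eps$, then all local perturbations of $C$ converge to $C$ in $\sC_\eps$.
\end{Thm}

The proof also covers schemes that see the observations from $(1+h_n)\,\diff C$ themselves. The loss is therefore due to the unknown margins, and not to the use of ranks.

\subsection{The rejective beta bootstrap}

From now on $0<\kappa<1$. Let $\varphi_1,\varphi_2,\dots\in\cF_\eps$ be an enumeration of the functions
\[
 \vecu\mapsto\prod_{j=1}^d\cos\Bigl(\pi p_j\,\frac{[u_j]_\eps-\eps}{1-2\eps}\Bigr),\qquad
 (p_1,\dots,p_d)\in\{0,1,2,\dots\}^d\setminus\{0\}.
\]
Choose an integer $k\ge1$ and $\eta\in(0,1-\kappa)$, and put $\varphi=(\varphi_1,\dots,\varphi_k)$. With the matrices \eqref{eq:matrices} of $\varphi$, define
\begin{equation}\label{eq:Gamma}
 \Gamma_0=(1-\kappa)\Omega+\kappa\,\Xi,\qquad
 \Gamma_1=\Omega^{1/2}\bigl\{(I-\kappa\,\Omega^{-1/2}\Sigma\,\Omega^{-1/2})\vee\eta\bigr\}\Omega^{1/2},
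\end{equation}
where $\vee\,\eta$ raises all eigenvalues below $\eta$ to $\eta$. Every copula gives positive mass to $(\eps,1-\eps)^d$, and on that cube a nonzero trigonometric polynomial vanishes only on a null set. Hence $\Omega$, $\Gamma_0$ and $\Gamma_1$ are positive definite for every copula with a density, and in particular for $\copb$. Let $\mathrm n(\,\cdot\,;\Gamma)$ be the density of $\cN(0,\Gamma)$.

\begin{Alg}[Rejective beta bootstrap $\cA_{k,\eta}$]\label{alg:main}
Given the ranks:
\begin{enumerate}
\item Compute the matrices \eqref{eq:Gamma} with $\copb$ in place of $C$. Call them $\hat\Gamma_0$ and $\hat\Gamma_1$.
\item Generate a rearranged sample \eqref{eq:rearr} from new uniform variables, and list its points in a uniformly random order as $\vecV_1,\dots,\vecV_n$.
\item Put $x=m^{-1/2}\sum_{i=1}^m\{\varphi(\vecV_i)-\copb\varphi\}$.
\item With probability $\min\{1,\ k^{-1}\,\mathrm n(x;\hat\Gamma_1)/\mathrm n(x;\hat\Gamma_0)\}$, return $\vecV_1,\dots,\vecV_m$. Otherwise go back to Step~2.
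\end{enumerate}
\end{Alg}

Given the data, each point in Step~2 has law $\copb$, as in the smoothed beta bootstrap, but the points are drawn without replacement. Rejecting samples according to their means is a familiar device in survey sampling \cite{Fuller}. Its role here is the following. The error of $\copb$ contributes the covariance $\kappa\Sigma$ to the normalized mean of the output. A genuine sample would have covariance $\Omega$, so the resampling must contribute $\Omega-\kappa\Sigma$. Independent draws from $\copb$ contribute $\Omega$, and Step~2 contributes $\Gamma_0$. Step~4 changes this into approximately $\Gamma_1$. The next theorem says that correcting such means is enough to correct the entire joint law.

\begin{Thm}\label{thm:upper}
Let $0<\kappa<1$ and $C\in\sC_\eps$. For each $k$ and $\eta$ there is a number $\delta_{k,\eta}(C)$ such that
\[
 \Delta_n(\cA_{k,\eta},\Cn)\to\delta_{k,\eta}(C),\qquad n\to\infty,
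\]
whenever $\Cn\to C$ in $\sC_\eps$, at any rate. Moreover,
\[
 \lim_{\eta\downarrow0}\,\lim_{k\to\infty}\delta_{k,\eta}(C)=\delta_\eps(\kappa,C).
\]
If $\kappa\le(1-\eta)\,e_\eps(C)$, then already $\lim_{k\to\infty}\delta_{k,\eta}(C)=0$.
\end{Thm}

The proof also shows that the acceptance probability converges, as $n\to\infty$, to a positive constant which is asymptotic to $1/k$ for large $k$. The rejection step cannot be omitted: without it, and for $\eps=0$, the limiting error is positive at every $C\in\sC_0$ other than the independence copula.

\subsection{The minimax error}

Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $\delta_\eps(\kappa,C)$ as the local minimax error at $C$. They also give the global one.

\begin{Thm}\label{thm:minimax}
Let $0<\kappa<1$, and let $\sK$ be relatively compact in $\sC_\eps$. Then
\[
 \limsup_{n\to\infty}\ \inf_{\cA}\ \sup_{C\in\sK}\Delta_n(\cA,C)\le\sup_{C\in\sK}\delta_\eps(\kappa,C),
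\]
and it suffices to use Algorithm~\ref{alg:main} with $(k,\eta)$ drawn at random, independently of the data. If every local perturbation of every member of $\sK$ eventually lies in $\sK$, then the limit exists and equality holds. In that case, the minimax error tends to zero if and only if $\kappa\le\inf_{C\in\sK}e_\eps(C)$.
\end{Thm}

For example, both assumptions hold with $\eps=0$, in every dimension, for the class of copulas with $\|\log c\|_{C^2([0,1]^d)}<L$. Over this class the deficiency of $n$ ranked observations with respect to $\lfloor\kappa n\rfloor$ observations with known margins is thus determined exactly. By keeping only the members with $e(C)\ge\kappa$ and letting $L$ grow slowly with $n$, one obtains a single sequence of schemes whose error tends to zero at every copula with $\log c\in C^2([0,1]^d)$ and $e(C)\ge\kappa$.

As an illustration, take the symmetry hypothesis of \cite[Section~4.4]{KST}. For a genuine sample from $C$, censored or not, random interchange of the two coordinates gives an exact test based on any statistic. If the test is applied to the output of $\cA$, its level and its power differ from those for $m$ observations with known margins by at most $\Delta_n(\cA,C)$.

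\section{The critical fraction of some copulas}
\label{sec:families}

\subsection{When is the critical fraction positive?}

Call $C$ \emph{nondegenerate} if $\sum_j\Var a_j(U_j)\le L\Var\sum_ja_j(U_j)$ for some constant $L$ and all $a_1,\dots,a_d\in L^2(0,1)$. For $d=2$, this says that the maximal correlation is less than one.

\begin{Prop}\label{prop:positive}
\begin{enumerate}
\item[(i)] For every copula, $e_\eps(C)\downarrow e(C)$ as $\eps\downarrow0$.
\item[(ii)] A copula is nondegenerate and has $e(C)>0$ if and only if it satisfies Condition~\ref{cond:info} for $\eps>0$ and
\begin{equation}\label{eq:muck}
 \sup_{0<t<1/2}\ t\int_t^{1-t}I_j(s)\,\diff s<\infty,\qquad j\in\{1,\dots,d\}.
\end{equation}
\item[(iii)] If the properties in (ii) hold and $c>0$ almost everywhere, then $e(C)\le1$, with equality only for the independence copula.
\end{enumerate}
\end{Prop}

For a nondegenerate copula and $\kappa<1$, the threshold therefore needs no smoothness assumption. If $\kappa\le e(C)$, then Condition~\ref{cond:info} holds automatically for $\eps>0$, and the asymptotic error can be made arbitrarily small at every positive censoring level. If $\kappa>e(C)$, this is impossible, locally uniformly, at all sufficiently small levels. By (iii), a sample of the full size $n$ is out of reach for every copula considered there except independence.

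The Frank copula belongs to $\sC_0$, because $\log c$ is smooth on the closed square. For the bivariate Clayton copula with $\theta>0$ and the Gumbel--Hougaard copula with $\theta\ge1$, differentiation gives
\[
 |\partial_j\log c|\le\frac{\theta+1}{u_j}\qquad\text{and}\qquad|\partial_j\log c|\le\frac{1+3\theta}{u_j(1-u_j)},
\]
respectively. For a Gauss copula with nonsingular correlation matrix $\Theta$, we have $I_j(t)=\{(\Theta^{-1})_{jj}-1\}/\Phi'(\Phi^{-1}(t))^2$, where $\Phi$ is the standard normal distribution function. In these three cases $I_j(t)=O(t^{-2}(1-t)^{-2})$. Hence \eqref{eq:muck} holds and $e(C)>0$.

\subsection{Gauss copulas}

Let $\circ$ denote entrywise products and powers of matrices.

\begin{Prop}\label{prop:gauss}
For the Gauss copula with nonsingular correlation matrix $\Theta$,
\[
 \frac1{e(C)}=\sup_{p\ge1}\ \lambda_{\max}\Bigl[\Theta^{\circ p}\Bigl\{\frac{p-1}{p}\,I+\frac1p\,\Theta^{-1}\circ\Theta^{\circ(p-1)}\Bigr\}\Bigr],
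\]
where $p$ runs over the integers. For $d=2$ and correlation $\theta$, this becomes
\[
 \frac1{e(C)}=\max_{p\ge2}\ (1+|\theta|^p)\Bigl\{1+\frac{\theta^2-|\theta|^p}{p(1-\theta^2)}\Bigr\}.
\]
In particular, $e(C)>1/3$ for $d=2$, and $e(C)\to1/3$ as $|\theta|\to1$.
\end{Prop}

The term $p=2$ equals $1+\theta^2$, the ratio of the informations for $\theta$ with known and with unknown margins \cite{KW}. For $\theta=1/\sqrt2$, the value used in \cite[Section~4.3]{KST}, this term is the largest and $e(C)=2/3$. When $|\theta|$ is close to one, nonparametric departures from the Gauss family determine the fraction.

\section{Concluding Remarks}
\label{sec:concl}

We have found the largest fraction of a ranked sample that can be converted into an asymptotically genuine sample from the copula, and the smallest error at larger fractions below one. The statement concerns the unconditional law of one output. Repeated runs on the same data are dependent, so the algorithm complements the bootstrap and does not replace it.

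Two questions are left open. First, the proofs give no rates, and hence no rule for choosing $k$ at a given sample size. Second, when $\int t(1-t)I_j(t)\,\diff t=\infty$, the upper bound is proved only for fixed $\eps>0$. We do not know how fast $\eps$ may tend to zero, which matters for inference on extremes.

\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{section}{1}\setcounter{Cond}{0}

For a signed measure, $\|\cdot\|$ is the total variation norm, so that $\dtv(P,Q)=\frac12\|P-Q\|$. We view a sample as an $n\times d$ matrix. To \emph{refresh} a column is to replace it by new uniform order statistics, arranged so that the ranks do not change. Refreshing all columns of $(\vecU_i)$, one after the other, gives \eqref{eq:rearr}.

We use the following fact several times. Let $f$ be bounded, and let $g_n$ and $g$ be its conditional expectations given a fixed map $\pi$, under $\nu_n$ and $\nu$ respectively. Comparing the images of $f\nu_n$ and $f\nu$ under $\pi$ gives
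\begin{equation}\label{eq:condexp}
 \int|g_n-g|\,\diff\nu_n\le2\|f\|_\infty\|\nu_n-\nu\|.
\end{equation}

\subsection*{Auxiliary results}

\begin{Lem}\label{lem:lin}
Let $\Cn\to C$ in total variation, let $(\vecU_i)$ be a sample from $\Cn$, and let $(\vecV_i)$ be obtained by refreshing the columns $j\in\cJ$.
\begin{enumerate}
\item[(a)] If $j\in\cJ$ and $f$ is a locally absolutely continuous map from $(0,1)$ to a Hilbert space, then
\[
 \E\sum_{i=1}^n\|f(V_{ij})-f(U_{ij})\|^2\le2\int_0^1t(1-t)\|f'(t)\|^2\,\diff t.
\]
\item[(b)] For $\phi\in\cF_0$, with $M_j$ computed under $C$,
\[
 \frac1{\sqrt n}\sum_{i=1}^n\Bigl[\phi(\vecV_i)-\phi(\vecU_i)-\sum_{j\in\cJ}\{M_j\phi(V_{ij})-M_j\phi(U_{ij})\}\Bigr]\to0\quad\text{in }L^1.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(a) This is a sum of Chernoff-type inequalities \cite{Klaassen}. The entries $S$ and $T$ of rank $r$, before and after refreshing, are independent with the beta density $b_r$ of parameters $(r,n+1-r)$. For $S<T$ we have $\|f(T)-f(S)\|^2\le(T-S)\int_S^T\|f'\|^2$. Moreover,
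\[
 \E[(T-S)\ind\{S<t<T\}]=\E[(T-\E T)\ind\{T>t\}]=\frac{t(1-t)\,b_r(t)}{n+1}.
\]
Sum over $r$ and use $\sum_rb_r=n$.

(b) Put $d_{ij}=V_{ij}-U_{ij}$. By (a), $\E\sum_id_{ij}^2\le1/3$. Hence $\sum_i\{\phi(\vecV_i)-\phi(\vecU_i)\}$ equals $\sum_{j\in\cJ}\sum_i\partial_j\phi(\vecU_i)d_{ij}$ up to a term bounded in $L^1$. Fix $j$, and let $a_n(t)=\E_{\Cn}[\partial_j\phi(\vecU)\mid U_j=t]$. Given the old and the new column $j$, the variables $\partial_j\phi(\vecU_i)-a_n(U_{ij})$ are independent, bounded and centered. Replacing $\partial_j\phi(\vecU_i)$ by $a_n(U_{ij})$ thus costs a term bounded in $L^2$.

For $a\in L^2(0,1)$ with primitive $A$, put $\rho_n(a)=n^{-1/2}\sum_i\{A(V_{ij})-A(U_{ij})-a(U_{ij})d_{ij}\}$. By (a) and the Cauchy--Schwarz inequality, $\E|\rho_n(a)|\le2\|a\|_2$. For Lipschitz $a$ we have $\E|\rho_n(a)|\to0$, so this holds for all $a\in L^2(0,1)$. Take $a=(M_j\phi)'$. By \eqref{eq:condexp} and boundedness, $\|a_n-a\|_2\to0$, and hence $n^{-1/2}\sum_i(a_n-a)(U_{ij})d_{ij}\to0$ in $L^1$.
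\end{proof}

The next notion lets us pass from weak limits to total variation. Let $\nu_n\to\nu$ in total variation be probability measures on a Euclidean space. Let $P_n=\nu_n^{\otimes N_n}$ with $N_n\to\infty$, and write $\bbZ_nf=N_n^{-1/2}\sum_{i\le N_n}\{f(x_i)-\nu_nf\}$. A \emph{cylinder weight} is a sequence $G(\bbZ_nf)$, where $f$ is a fixed finite vector of bounded Borel functions and $G$ is a fixed bounded continuous function. A sequence of finite signed measures $Q_n$ is a \emph{tilt} of $P_n$ if, for every $\gamma>0$, some cylinder weight satisfies
\begin{equation}\label{eq:tilt}
 \limsup_{n\to\infty}\|Q_n-G(\bbZ_nf)P_n\|\le\gamma.
\end{equation}
The product of a tilt and a cylinder weight is clearly a tilt.

\begin{Lem}\label{lem:tilt}
Let $Q_n$ be a tilt of $P_n$. Let $f_1,f_2,\dots$ be bounded functions which, together with the constants, span a dense subspace of $L^2(\nu)$.
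\begin{enumerate}
\item[(a)] In \eqref{eq:tilt}, one can take $f=(f_1,\dots,f_r)$ for some $r$.
\item[(b)] If a Borel map $\pi$ is applied to each point $x_i$, the image of $Q_n$ is a tilt of the image of $P_n$.
\item[(c)] Suppose that the $Q_n$ are probability measures and that $(\bbZ_nf_l)_{l\ge1}$ has the weak limits $Q_\infty$ under $Q_n$ and $P_\infty$ under $P_n$. Then $\|Q_n-P_n\|\to\|Q_\infty-P_\infty\|$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) By the central limit theorem, $\E_{P_n}|G(\bbZ_nf)-G(\bbZ_n\tilde f)|\to\E|G(\bbZ f)-G(\bbZ\tilde f)|$ for bounded $f$ and $\tilde f$, where $\bbZ$ is a $\nu$-Brownian bridge. The limit tends to zero as $\tilde f\to f$ in $L^2(\nu)$.

(b) Taking images contracts $\|\cdot\|$, so we may assume $Q_n=G(\bbZ_nf)P_n$. Let $g_n$ and $g$ be as in \eqref{eq:condexp}, and write $\bbZ_nf=\bbZ_ng_n+\bbZ_n(f-g_n)$. Under $P_n$, the first term is $\bbZ_ng+o_p(1)$. Given the $\pi(x_i)$, the second is a normalized sum of independent, bounded, centered vectors, and its conditional covariance tends in probability to $\Cov_\nu(f-g)$. Let $W$ be centered normal with this covariance. By the Lindeberg theorem, the conditional expectation of $G(\bbZ_nf)$ equals $\bar G(\bbZ_ng)+o_p(1)$, where $\bar G(z)=\E\,G(z+W)$. All terms are bounded, and $g$ is a function of $\pi$, which proves the claim.

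(c) Take $f$ as in (a). Lower semicontinuity of the norm under weak convergence gives $\|Q_\infty-GP_\infty\|\le\gamma$. Also $\|G(\bbZ_nf)P_n-P_n\|\to\int|G-1|\,\diff P_\infty$. Every limit point of $\|Q_n-P_n\|$ is thus within $2\gamma$ of $\|Q_\infty-P_\infty\|$.
\end{proof}

\begin{Lem}\label{lem:modify}
For $\eps>0$ there is a continuous map $C\mapsto C'$ from $\sC_\eps$ to $\sC_0$ such that $\vecU\sim C$ and $\vecU'\sim C'$ can be coupled with $[\vecU]_{\eps/2}=[\vecU']_{\eps/2}$.
\end{Lem}

\begin{proof}
Let $\vartheta$ be smooth and symmetric about $1/2$, equal to $\pi/2$ on $[0,\eps/4]$ and to $0$ on $[\eps/2,1/2]$. Let $p(\cdot\mid t)$ be the probability density proportional to $\sin^2\vartheta$ on the half of $(0,1)$ that contains $t$. Independently for each $j$, replace $U_j$ with probability $\sin^2\vartheta(U_j)$ by a draw from $p(\cdot\mid U_j)$. This preserves $[\vecU]_{\eps/2}$ and the uniformity of the margins.

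The new density satisfies $\sqrt{c'(\vecu)}=\|\Psi(\vecu)\|$, where $\Psi(\vecu)\in\bigoplus_{\cJ\subset\{1,\dots,d\}}L^2((0,1)^\cJ)$ has the components
\[
 \bm s\mapsto\sqrt{c(\bm s,\vecu_{-\cJ})}\ \prod_{j\notin\cJ}\cos\vartheta(u_j)\ \prod_{j\in\cJ}\sin\vartheta(u_j)\sqrt{p(s_j\mid u_j)}.
\]
In $\partial_j\Psi$, the derivative $\partial_j\sqrt c$ occurs only with the factor $\cos\vartheta(u_j)$, which vanishes outside $[\eps/4,1-\eps/4]$. Hence $C\mapsto\Psi$ is continuous into the unweighted Hilbert-valued Sobolev space $H^1$. The map $\Psi\mapsto\|\Psi\|$ is continuous on $H^1$. Indeed, $\partial_j\|\Psi\|=\langle\Psi/\|\Psi\|,\partial_j\Psi\rangle$ where $\Psi\ne0$, and $\partial_j\Psi=0$ almost everywhere on $\{\Psi=0\}$. So dominated convergence applies along almost everywhere convergent subsequences.
\end{proof}

The following lemma is the main step. It says that the rearranged sample differs from a genuine one only through its linear statistics.

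\begin{Lem}\label{lem:key}
Let $\Cn\to C$ in $\sC_\eps$, let $(\vecU_i)$ be a sample from $\Cn$, and let $(\vecV_i)$ be the rearranged sample. Then the law of $([\vecV_i]_\eps)_{i\le n}$ is a tilt of the law of $([\vecU_i]_\eps)_{i\le n}$.
\end{Lem}

\begin{proof}
In Steps 1 and 2 we assume $\eps=0$.
\smallskip

\emph{Step 1.} Write a point of $[0,1]^d$ as $(t,y)$, with $t$ the first coordinate. Let $t_1,\dots,t_n$, $s_1,\dots,s_n$ be independent and uniform. Let $\sigma_i$ be the order statistic of $(s_l)$ whose rank is that of $t_i$ among $(t_l)$, and put $d_i=\sigma_i-t_i$. Given these variables, draw $y_1,\dots,y_n$ independently. Let $P_n$ be the law of $(t_i,y_i,s_i)_{i\le n}$ when $y_i$ has density $c_n(t_i,\cdot)$, and $Q_n$ the law when $y_i$ has density $c_n(\sigma_i,\cdot)$. Under $P_n$, the triples are independent and identically distributed. Under $Q_n$, the pairs $(\sigma_i,y_i)$ are a sample from $\Cn$, and $(t_i,y_i)$ is the result of refreshing its first column. We show that $Q_n$ is a tilt of $P_n$.
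\smallskip

\emph{Step 1.1.} The map $\psi_n(t)=\sqrt{c_n(t,\cdot)}$ has a locally absolutely continuous version with values in the unit sphere of $L^2(\diff y)$. In particular, $\psi_n'(t)\perp\psi_n(t)$. Define $\psi$ from $c$ in the same way, and put $|f|_*^2=\int t(1-t)\|f(t)\|^2\,\diff t$.

Fix $\gamma\in(0,1)$. Choose a smooth $\chi\colon[0,1]\to L^2(\diff y)$ and a bounded function $g(t,y)$ such that $\chi'$ and $g$ vanish for $t$ outside a compact subinterval of $(0,1)$, and
\[
 |\psi'-\chi'|_*<\gamma,\qquad|\psi'-\tfrac12g\psi|_*<\gamma.
\]
For $g$ one can take a truncation of $2\psi'/\psi$, because $\psi'=0$ almost everywhere on $\{c=0\}$. For large $n$, both inequalities hold with $\psi_n$ in place of $\psi$. By orthogonality, the second remains true when $g$ is replaced by $g_n=g-\E_{\Cn}[g\mid t]$. Now write
\begin{align*}
 \psi_n(\sigma_i)-\psi_n(t_i)-\tfrac12d_i(g_n\psi_n)(t_i)
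 &=\{(\psi_n-\chi)(\sigma_i)-(\psi_n-\chi)(t_i)\}\\
 &\quad+\{\chi(\sigma_i)-\chi(t_i)-d_i\chi'(t_i)\}
 +d_i(\chi'-\tfrac12g_n\psi_n)(t_i).
\end{align*}
We bound the expected sum over $i$ of the squared norms of each of the three terms. The first gives at most $2\gamma^2$, by Lemma~\ref{lem:lin}(a). The second gives $O(\E\sum_id_i^4)=O(1/n)$. For the third, given $t_1=t$ the rank of $t_1$ is $1+\operatorname{Bin}(n-1,t)$, and the beta moments yield
\[
 \E[d_1^2\mid t_1=t]=\frac{2(n-4)t(1-t)+2}{(n+1)(n+2)}.
\]
On the compact subinterval this is eventually below $3t(1-t)/n$, so the third term gives at most $12\gamma^2$. Therefore
\begin{equation}\label{eq:qmd}
 \limsup_{n\to\infty}\E\sum_{i=1}^n\bigl\|\psi_n(\sigma_i)-\psi_n(t_i)-\tfrac12d_i(g_n\psi_n)(t_i)\bigr\|^2\le42\gamma^2.
\end{equation}

\emph{Step 1.2.} Let $\alpha_n^t$ and $\alpha_n^s$ be the uniform empirical processes of $(t_i)$ and $(s_i)$. Since $t_i$ and $\sigma_i$ have the same rank, $\sqrt n\,d_i=\alpha_n^t(t_i)-\alpha_n^s(\sigma_i)$. For an integer $r$ and $p\le r$, put $\zeta_p=(\alpha_n^t-\alpha_n^s)(p/r)$, and let $\zeta(t)=\zeta_p$ on $B_p=((p-1)/r,p/r]$. By asymptotic equicontinuity we can fix $r$ such that, for large $n$,
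\begin{equation}\label{eq:step}
 \|g\|_\infty\max_{i\le n}|\sqrt n\,d_i-\zeta(t_i)|\le\gamma\quad\text{with probability at least }1-\gamma.
\end{equation}
Choose a continuous, compactly supported $\omega\colon\bbR^r\to[0,1]$ with $\E\,\omega(\zeta_1,\dots,\zeta_r)\ge1-\gamma$ for all $n$, and put
\[
 L_n=\omega(\zeta_1,\dots,\zeta_r)\prod_{i=1}^n\{1+n^{-1/2}\zeta(t_i)g_n(t_i,y_i)\}.
\]
For large $n$ and on the support of $\omega$, the functions $c_n(t_i,\cdot)\{1+n^{-1/2}\zeta(t_i)g_n(t_i,\cdot)\}$ are probability densities. Their square roots are within $O(1/n)$ of $\psi_n(t_i)+\frac12n^{-1/2}\zeta(t_i)(g_n\psi_n)(t_i)$ in $L^2(\diff y)$. For product densities,
\[
 \Bigl\|\bigotimes_ip_i-\bigotimes_i\tilde p_i\Bigr\|\le2\Bigl(\sum_i\|\sqrt{p_i}-\sqrt{\tilde p_i}\,\|_2^2\Bigr)^{1/2}.
\]
Apply this conditionally on $(t_i,s_i)_{i\le n}$. By \eqref{eq:qmd} and \eqref{eq:step}, $\limsup_n\|Q_n-L_nP_n\|$ is at most an absolute constant times $\gamma$.
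\smallskip

\emph{Step 1.3.} Let $\bar g=g-\E_C[g\mid t]$. Expanding the logarithm and using \eqref{eq:condexp}, we find under $P_n$ that
\[
 L_n=\omega(\zeta_1,\dots,\zeta_r)\exp\Bigl[\sum_{p=1}^r\bigl\{\zeta_p\,\bbZ_n(\ind_{B_p}\bar g)-\tfrac12\zeta_p^2\,C(\ind_{B_p}\bar g^2)\bigr\}\Bigr]+o_p(1).
\]
Here $\zeta_p=\bbZ_n(\ind\{t\le p/r\}-\ind\{s\le p/r\})$, so the main term is a continuous function of finitely many linear statistics. Conditioning on $(t_i,s_i)_{i\le n}$ shows that $\E_{P_n}L_n^2\le\{1+O(1/n)\}^n$ is bounded. Truncating the main term at a large constant therefore gives a cylinder weight that is eventually within $\gamma$ of $L_n$ in $L^1(P_n)$. Thus $Q_n$ is a tilt of $P_n$.
\smallskip

\emph{Step 2.} We claim that refreshing a column maps tilts of $(\Cn)^{\otimes n}$ to tilts of $(\Cn)^{\otimes n}$. Applying this $d$ times proves the lemma for $\eps=0$. By symmetry, consider the first column. Refreshing is a Markov kernel and so contracts $\|\cdot\|$. By Lemma~\ref{lem:tilt}(a), it suffices to treat a measure $G(\bbZ_nf)(\Cn)^{\otimes n}$ with polynomial $f$. Its image is the $(t_i,y_i)_{i\le n}$-marginal of
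\[
 G\Bigl(n^{-1/2}\sum_{i=1}^n\{f(\sigma_i,y_i)-\Cn f\}\Bigr)\,Q_n.
\]
The $\sigma_i$ are a permutation of the $s_i$. By Lemma~\ref{lem:lin}(b), the argument of $G$ therefore equals $\bbZ_n\{f(t,y)-M_1f(t)+M_1f(s)\}+o_p(1)$ under $Q_n$. By Step~1, the displayed measure is a tilt of $P_n$, and Lemma~\ref{lem:tilt}(b) proves the claim.
\smallskip

\emph{Step 3.} Let $\eps>0$. Couple $(\vecU_i)$ to a sample $(\vecU_i')$ as in Lemma~\ref{lem:modify}, and rearrange both with the same $T_{rj}$. Only the entries outside $[\eps/2,1-\eps/2]$ can change rank, and they stay in their own tail. The number $N_j$ of entries below $\eps/2$ in column $j$ is binomial, so $T_{N_j,j}\to\eps/2$ in probability. The upper tail is similar. Hence $[\vecV_i]_\eps=[\vecV_i']_\eps$ for all $i$ with probability tending to one. Now apply the case $\eps=0$ to $(\Cn)'\to C'$, and then Lemma~\ref{lem:tilt}(b) with $\pi=[\,\cdot\,]_\eps$.
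\end{proof}

We finally need some operators. Suppose that the first sentence of Condition~\ref{cond:info} holds, and put $\ell_j=2\partial_j\sqrt c/\sqrt c$ on $\{c>0\}$. Then $\E[\ell_j(\vecU)\mid U_j]=0$ and $\E[\ell_j(\vecU)^2\mid U_j]=I_j(U_j)$. Let $\mathcal E$ be the direct sum of $d$ copies of the space of centered functions in $L^2(0,1)$. For $a\in\mathcal E$, write $A_j(t)=\int_0^ta_j$ and
\[
 Ja=\sum_{j=1}^da_j(u_j),\qquad Ka=\sum_{j=1}^dA_j(u_j)\,\ell_j(\vecu),\qquad D=J+K.
\]
The operator $J\colon\mathcal E\to H_0$ is bounded. Suppose that $K$ is bounded too. Integration by parts gives, for $\phi\in\cF_0$,
\begin{equation}\label{eq:parts}
 \E[\phi(\vecU)\,Da(\vecU)]=-\sum_j\E[A_j(U_j)\,\partial_j\phi(\vecU)]=\sum_j\int_0^1a_j\,M_j\phi.
\end{equation}
This holds first for smooth $A_j$ with compact support in $(0,1)$, and then for all $a$ by continuity. Thus $D^*\phi=(M_j\phi)_j$ up to constants. Taking $\phi$ smooth and additive shows that $D^*J=I$. Hence $\Var\phi^C(\vecU)$ and $\sum_j\Var M_j\phi(U_j)$ are the quadratic forms of
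\begin{equation}\label{eq:ST}
 \cS=(I-DJ^*)(I-JD^*)\qquad\text{and}\qquad\cT=DD^*.
\end{equation}

\begin{Lem}\label{lem:HS}
If $C\in\sC_\eps$, the forms $\Var\phi^C(\vecU)$ and $\sum_j\Var M_j\phi(U_j)$ on $\cF_\eps$ are given by bounded nonnegative operators $\cS$ and $\cT$ on $H_\eps$, and $\cS+\cT-I$ is Hilbert--Schmidt.
\end{Lem}

\begin{proof}
The $\varphi_l$ span a dense subspace of $H_\eps$, by the Stone--Weierstrass theorem. Let $\eps=0$. By Parseval's identity, the squared primitives of an orthonormal basis of the centered functions in $L^2(0,1)$ add up to $t(1-t)$. Hence $\|K\|_{\HS}^2=\sum_j\int t(1-t)I_j(t)\,\diff t<\infty$. Since $J^*J=I-J^*K$, formula \eqref{eq:ST} gives
\[
 \cS+\cT-I=DK^*+KD^*-DJ^*KD^*,
\]
which is Hilbert--Schmidt.

Let $\eps>0$ and $\phi\in\cF_\eps$. Then $\partial_j\phi$ vanishes unless $\eps<u_j<1-\eps$. So $M_j\phi(u_j)$ is a function of $[\vecu]_\eps$, and it depends on $C$ only through the law of $[\vecU]_\eps$. The space $H_\eps$ and both forms are thus the same for $C$ and for $C'$ in Lemma~\ref{lem:modify}. Compress the operators of $C'$ to $H_\eps$.
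\end{proof}

\paragraph{Proof of Proposition~\ref{prop:spectrum}}
By Lemma~\ref{lem:HS}, $\cS\le\cS+\cT$, and the latter is a compact perturbation of $I$. By the min--max principle, the spectrum of $\cS$ above any number larger than one consists of finitely many eigenvalues of finite multiplicity. Approximating the first $N$ eigenfunctions by elements of $\cF_\eps$ shows that \eqref{eq:delta} is at least the stated distance.

Conversely, let $\phi$ be a vector of length $r$ allowed in \eqref{eq:delta}. Since $\cS$ is bounded, $\Omega$ is nonsingular. After a linear change we have $\Omega=I$ and $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_r)$ with $\mu_1\ge\dots\ge\mu_r>1/\kappa$. The min--max principle gives $r\le N$ and $\mu_p\le\lambda_p$. The distance between $\cN(0,I)$ and $\cN(0,\kappa\Sigma)$ is attained at a centered ellipsoid with axes along the coordinates. Its probability under the second law can only decrease when $\mu_p$ is replaced by $\lambda_p$. This gives the reverse inequality. \qed

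\paragraph{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1.} We may assume $\delta'>0$. Choose a vector $\phi$ in \eqref{eq:delta} for which the distance exceeds $\delta'$. There is a closed, convex, symmetric set $B$ with
\begin{equation}\label{eq:gap}
 \cN(0,\Omega)(\operatorname{int}B)-\cN(0,\kappa\Sigma)(B)>\delta'.
\end{equation}
If $\Omega$ is nonsingular, take the ellipsoid $\{\mathrm n(\cdot\,;\Omega)\ge\mathrm n(\cdot\,;\kappa\Sigma)\}$. Otherwise take a thin slab around a hyperplane that contains the range of $\Omega$.

Let $h$ be a vector of centered polynomials, orthonormal in $L^2(C)$. The model $(1+b^\top h)\,\diff C$ is differentiable in quadratic mean at $b=0$, with score $h$. Its margins are $F_{b,j}(t)=t+b^\top\E[h(\vecU)\ind\{U_j\le t\}]$. Put
\[
 \beta(b)=C_{b^\top h}\,\phi=\int\phi\bigl(F_{b,1}(u_1),\dots,F_{b,d}(u_d)\bigr)\{1+b^\top h(\vecu)\}\,\diff C(\vecu).
\]
By Fubini's theorem, the derivative of $\beta$ at zero is $\dot\beta=\Cov\{\phi^C(\vecU),h(\vecU)\}$. Polynomials are dense in $L^2(C)$, so we can choose $h$ such that \eqref{eq:gap} holds with $\dot\beta\dot\beta^\top$ in place of $\Sigma$.

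The local asymptotic minimax theorem \cite[Theorem~8.11]{Vaart} states that, for any estimators $\hat\beta_n$ and any bowl-shaped loss $l$,
\[
 \sup_{Z}\ \liminf_{n\to\infty}\ \max_{z\in Z}\ \E_{z/\sqrt n}\,l\bigl(\sqrt n\{\hat\beta_n-\beta(z/\sqrt n)\}\bigr)\ge\int l\,\diff\cN(0,\dot\beta\dot\beta^\top),
\]
where $Z$ ranges over the finite sets. Randomized estimators are covered by appending independent uniform variables to the observations. Take $\hat\beta_n=m^{-1}\sum_i\phi(\vecV_i^{\#})$ and $l(v)=\ind\{\sqrt\kappa\,v\notin B\}$. For each $\gamma>0$ we obtain $b_n=O(n^{-1/2})$ such that, under $b_n$,
\[
 \limsup_{n\to\infty}\mathrm P\bigl[\sqrt{\kappa n}\{\hat\beta_n-\beta(b_n)\}\in B\bigr]\le\cN(0,\kappa\dot\beta\dot\beta^\top)(B)+\gamma.
\]
This event depends only on the censored output. For a genuine sample of size $m$ from $C_{b_n^\top h}$, the lower limit of its probability is at least $\cN(0,\Omega)(\operatorname{int}B)$, by the central limit theorem. For small $\gamma$, the first claim follows.
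\smallskip

\emph{Step 2.} Let $C\in\sC_\eps$, and let $C_{h_n}$ be a local perturbation. The margins of $(1+h_n)\,\diff C$ have densities $f_{nj}(t)=1+\E[h_n(\vecU)\mid U_j=t]$. These tend to one uniformly, and
\[
 |f_{nj}'|\le\|\partial_jh_n\|_\infty+\|h_n\|_\infty I_j^{1/2}.
\]
It follows that $\{c(1+h_n)/\prod_jf_{nj}\}^{1/2}$ converges to $\sqrt c$, together with its derivatives, in the weighted norms that define $\sC_\eps$. The root density of $C_{h_n}$ is the composition of this function with the marginal quantile functions. These fix $0$ and $1$, and their derivatives tend to one uniformly. The composition operators are therefore uniformly bounded in the weighted $L^2$ norms, after enlarging the compact interval if $\eps>0$. They converge to the identity on continuous functions with compact support, and hence strongly. The chain rule gives the second claim. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}}
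Let $(\vecV_i)$ be one proposal, as in Step~2 of the algorithm. By exchangeability, its unconditional law is that of \eqref{eq:rearr}. Let $\bbZ_n^U$ and $\bbZ_n$ be the empirical processes of $(\vecU_i)_{i\le n}$ and $(\vecV_i)_{i\le n}$. Let $\bbZ_n'$ and $\bbZ_n''$ be those of $(\vecV_i)_{i\le m}$ and $(\vecV_i)_{i>m}$. All are centered at $\Cn$. For an operator $\cG$ on $H_\eps$, let $\cN(0,\cG)$ be the law of the centered Gaussian sequence with covariances $\langle\cG\varphi_l,\varphi_{l'}\rangle$.
\smallskip

\emph{Step 1: weak limits.} For $f\in\cF_\eps$, Lemma~\ref{lem:lin}(b) gives
\[
 \bbZ_nf=\bbZ_n^Uf^C+\sum_j\bbZ_nM_jf+o(1)\quad\text{in }L^1,
\]
where $M_jf$ is evaluated at the $j$th coordinate. The sum over $j$ is a centered function of the $T_{rj}$ alone. Taking conditional expectations given the data, we get
\begin{equation}\label{eq:betalin}
 \sqrt n(\copb-\Cn)f=\bbZ_n^Uf^C+o_p(1)=\bbZ_nf^C+o_p(1).
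\end{equation}
Put $\bbX_nf=m^{-1/2}\sum_{i\le m}\{f(\vecV_i)-\copb f\}$, so that $x=\bbX_n\varphi$. By \eqref{eq:betalin},
\begin{align}
 \bbX_nf&=\bbZ_n'f-\sqrt\kappa\,\bbZ_nf^C+o_p(1)\label{eq:X1}\\
 &=\sqrt m\,\Bigl\{\frac1m\sum_{i\le m}f(\vecV_i)-\frac1n\sum_{i\le n}f(\vecV_i)\Bigr\}+\sqrt\kappa\sum_j\bbZ_nM_jf+o_p(1).\label{eq:X2}
\end{align}
Given the data and the $T_{rj}$, the first term of \eqref{eq:X2} is the normalized mean of a sample drawn without replacement. The population is bounded, and its variance tends to $\Var f(\vecU)$ in probability. By the central limit theorem for finite populations \cite{Hajek}, this term is conditionally asymptotically normal with variance $(1-\kappa)\Var f(\vecU)$. By the Cram\'er--Wold device, the conditional law of $(\bbX_n\varphi_l)_l$ given the data thus converges weakly, in probability, to
\[
 \cN(0,\cG_0),\qquad\cG_0=(1-\kappa)I+\kappa\cT.
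\]
Moreover, $\bbZ_n'=\sqrt m(\copb-\Cn)+\bbX_n$. The first term is a function of the data, and by \eqref{eq:betalin} its weak limit is $\cN(0,\kappa\cS)$.
\smallskip

\emph{Step 2: the rejection step.} The matrices \eqref{eq:matrices} are continuous under weak convergence of copulas, because the functions $M_j\varphi$ are uniformly Lipschitz and converge pointwise. Formula \eqref{eq:betalin} holds for all polynomials $f$, so $\copb\to C$ weakly in probability. Hence $\hat\Gamma_0\to\Gamma_0$ and $\hat\Gamma_1\to\Gamma_1$ in probability.

Let $\hat w(x)$ be the acceptance probability, and let $w(x)$ be the same expression with $\Gamma_0$ and $\Gamma_1$. Then $\hat w(x)-w(x)=o_p(1)$, and
\[
 \E[\hat w(x)\mid\text{data}]\to\bar w=\int w\,\diff\cN(0,\Gamma_0)>0\quad\text{in probability}.
\]
The law of the output is that of $(\vecV_i)_{i\le m}$ under the weight $\hat w(x)/\E[\hat w(x)\mid\text{data}]$. The $L^1$ distance between this weight and $\hat w(x)/\bar w$ is $\E\bigl|1-\E[\hat w(x)\mid\text{data}]/\bar w\bigr|\to0$. We may therefore use the weight $w(x)/\bar w$. By Step~1, the weak limit of $(\bbZ_n'\varphi_l)_l$ under the output law is the convolution
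\begin{equation}\label{eq:outlimit}
 \cN(0,\kappa\cS)*\Lambda_k,\qquad\Lambda_k=(w/\bar w)\,\cN(0,\cG_0),
\end{equation}
where $w$ acts on the first $k$ coordinates.
\smallskip

\emph{Step 3: total variation.} By \eqref{eq:X1}, we may further replace $x$ by $\bbZ_n'\varphi-\sqrt\kappa\,\bbZ_n\varphi^C$, which is a function of the censored points. By Lemma~\ref{lem:key}, the weighted law of all $n$ censored points can then be approximated, with an arbitrarily small asymptotic error, by
\[
 \bar w^{-1}\,w(\bbZ_n'\varphi-\sqrt\kappa\,\bbZ_n\varphi^C)\,G(\bbZ_nf)\,P_n.
\]
Here $P_n$ is the law of a genuine censored sample. Substitute $\bbZ_n=\sqrt{m/n}\,\bbZ_n'+\sqrt{1-m/n}\,\bbZ_n''$. Under $P_n$, the process $\bbZ_n''$ is independent of the first $m$ points and is asymptotically Gaussian. Integrating out the last $n-m$ points therefore leaves a cylinder weight in $\bbZ_n'$, up to $o(1)$ in $L^1$. Thus the law of the censored output is a tilt of the law of $m$ genuine censored points. Lemma~\ref{lem:tilt}(c) and \eqref{eq:outlimit} give the first assertion, with
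\[
 \delta_{k,\eta}(C)=\dtv\{\cN(0,\kappa\cS)*\Lambda_k,\ \cN(0,I)\}.
\]

\emph{Step 4: the limit in $k$.} Put $\mathcal B=\{\kappa\cS-(1-\eta)I\}_+$. It has finite rank because $(1-\eta)/\kappa>1$. Put
\[
 \cG_1=(I-\kappa\cS)\vee\eta=I-\kappa\cS+\mathcal B.
\]
The operators $\cG_0$ and $\cG_1$ are bounded and have bounded inverses. By Lemma~\ref{lem:HS}, their difference $\cG_1-\cG_0=\mathcal B-\kappa(\cS+\cT-I)$ is Hilbert--Schmidt. Under these conditions the Feldman--H\'ajek theorem \cite{Bogachev} says that $\cN(0,\cG_1)$ has a density $\rho$ with respect to $\cN(0,\cG_0)$.

Let $\Pi_k$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_k$ in $H_\eps$, and let $\mathcal B_k=\{\kappa\Pi_k\cS\Pi_k-(1-\eta)I\}_+$. Then $\mathcal B_k\to\mathcal B$ strongly, and $\|\mathcal B_k\|_{\HS}\le\|\mathcal B\|_{\HS}$ by the min--max principle. Hence $\|\mathcal B_k-\mathcal B\|_{\HS}\to0$. The matrices $\Gamma_0$ and $\Gamma_1$ represent the forms of $\Pi_k\cG_0\Pi_k$ and $\Pi_k(I-\kappa\cS)\Pi_k+\mathcal B_k$.

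Let $\rho_k=\mathrm n(\cdot\,;\Gamma_1)/\mathrm n(\cdot\,;\Gamma_0)$. Let $\tilde\rho_k$ be the conditional expectation of $\rho$ given the first $k$ coordinates. It is the same ratio with $\Pi_k\mathcal B\Pi_k$ in place of $\mathcal B_k$. By Pinsker's inequality, two centered normal laws whose covariances are at least $\eta I$ differ in norm by at most $\eta^{-1}$ times the Hilbert--Schmidt distance of the covariances. In $L^1(\cN(0,\cG_0))$ we thus have
\[
 \|\rho_k-\tilde\rho_k\|_1\le\eta^{-1}\|\mathcal B_k-\Pi_k\mathcal B\Pi_k\|_{\HS}\to0,
\]
while $\tilde\rho_k\to\rho$ by martingale convergence. Therefore $kw=\rho_k\wedge k\to\rho$ in $L^1$. It follows that $k\bar w\to1$ and that $\Lambda_k\to\cN(0,\cG_1)$ in total variation. Since $\kappa\cS+\cG_1=I+\mathcal B$,
\[
 \lim_{k\to\infty}\delta_{k,\eta}(C)=\dtv\{\cN(0,I+\mathcal B),\ \cN(0,I)\}.
\]
If $\kappa\le(1-\eta)e_\eps(C)$, then $\mathcal B=0$. In general, the eigenvalues of $I+\mathcal B$ other than one are the numbers $\kappa\lambda+\eta>1$ with $\lambda$ an eigenvalue of $\cS$. Their number stays bounded as $\eta\downarrow0$, and Proposition~\ref{prop:spectrum} identifies the limit as $\delta_\eps(\kappa,C)$.

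Finally, without rejection, Steps 1--3 apply with $w=1$ and give the limit covariance $I+\kappa(\cS+\cT-I)$. For $\eps=0$, formula \eqref{eq:ST} gives $(\cS+\cT-I)J=K$, which is zero only if $c$ is constant. This proves the remark after the theorem. \qed

\paragraph{Proof of Theorem~\ref{thm:minimax}}
Let $\bar\sK$ be the compact closure of $\sK$, and let $\bar\delta=\sup_{C\in\sK}\delta_\eps(\kappa,C)$. By \eqref{eq:delta}, the function $\delta_\eps(\kappa,\cdot)$ is lower semicontinuous, so it is at most $\bar\delta$ on $\bar\sK$. The convergence in Theorem~\ref{thm:upper} holds along all convergent sequences of copulas. Hence each $\delta_{k,\eta}$ is continuous, and the convergence is uniform on $\bar\sK$.

Fix $\gamma>0$. Some finite convex combination of the functions $\delta_{k,\eta}$ is below $\bar\delta+\gamma$ everywhere on $\bar\sK$. Otherwise, the Hahn--Banach and Riesz theorems would give a probability measure $\mu$ on $\bar\sK$ with $\int\delta_{k,\eta}\,\diff\mu\ge\bar\delta+\gamma$ for all $k$ and $\eta$. This contradicts Theorem~\ref{thm:upper} by dominated convergence. Draw $(k,\eta)$ with the weights of that combination. Since total variation is convex, the upper bound follows. The lower bound follows from Theorem~\ref{thm:lower}, applied at each $C\in\sK$.

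In the example, relative compactness follows from the Arzel\`a--Ascoli theorem. With the notation of Step~2 in the proof of Theorem~\ref{thm:lower}, we have $f_{nj}\to1$ in $C^2$. So the log-density of $C_{h_n}$ converges to $\log c$ in $C^2$, and its norm is eventually below $L$. \qed

\paragraph{Proof of Proposition~\ref{prop:positive}}
(i) The classes $\cF_\eps$ increase as $\eps$ decreases. Given $\phi\in\cF_0$, compose each coordinate with a smooth map of $[0,1]$ that is constant on $[0,\eps]$ and on $[1-\eps,1]$. Let these maps tend to the identity as $\eps\downarrow0$, with derivatives that tend boundedly to one on $(0,1)$. Both variances in \eqref{eq:e} then converge, by dominated convergence.

(ii) Suppose that $C$ is nondegenerate and $e(C)>0$. Since $\sum_jM_j\phi=\phi-\phi^C$, there is a constant $L$ with $\Var M_j\phi(U_j)\le L\,C\phi^2$ for all $\phi\in\cF_0$. Fix $t<1/2$ and put $A(s)=\min\{s/t,1,(1-s)/t\}$. For smooth $\phi$ supported in $\{t<u_j<1-t\}$,
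\[
 |C(\partial_j\phi)|=|\E[A(U_j)\partial_j\phi(\vecU)]|=\Bigl|\int_0^1A'\,M_j\phi\Bigr|\le(2L/t)^{1/2}(C\phi^2)^{1/2}.
\]
By the Riesz theorem, the $j$th distributional derivative of the measure $C$ on $(0,1)^d$ has the form $\ell_j\,\diff C$, with $\int_{t<u_j<1-t}\ell_j^2\,\diff C\le2L/t$. The mollifications of $C$ are thus locally bounded in $W^{1,1}$. By Rellich's theorem, $C$ has a density $c$, and $\partial_jc=\ell_jc$. Differentiating $\sqrt{c+\gamma}$ and letting $\gamma\downarrow0$ gives $\partial_j\sqrt c=\ell_j\sqrt c/2$. This proves Condition~\ref{cond:info} for $\eps>0$, and \eqref{eq:muck}.

Conversely, the weighted Hardy inequality \cite{Muck} states that, if $A(0)=0$,
\[
 \int_0^{1/2}A^2I_j\le4\sup_{t<1/2}\Bigl(t\int_t^{1/2}I_j\Bigr)\int_0^{1/2}(A')^2.
\]
Together with its mirror image, it shows that $K$ is bounded under \eqref{eq:muck}. Then $\cS$ in \eqref{eq:ST} is bounded, so $e(C)>0$. The identity $D^*J=I$ shows that $C$ is nondegenerate.

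(iii) We have $1/e(C)=\|I-JD^*\|^2$. The operator $JD^*$ is an idempotent onto the additive functions, which form a proper subspace of $H_0$. Hence this norm is at least one, with equality if and only if $JD^*=DJ^*$. For the independence copula $D=J$, so equality holds. Conversely, equality implies $D=JD^*D$, so that $A(u_j)\ell_j(\vecu)$ is additive for every smooth $A$ with compact support in $(0,1)$. Since $c>0$, this holds Lebesgue almost everywhere. The function vanishes for small $u_j$, so it depends on $u_j$ only. As $\E[\ell_j(\vecU)\mid U_j]=0$, we get $\ell_j=0$ for all $j$, and $c=1$. \qed

\paragraph{Proof of Proposition~\ref{prop:gauss}}
The operator $K$ is bounded by \eqref{eq:muck}. A bounded idempotent $P\notin\{0,I\}$ on a Hilbert space satisfies $\|I-P\|=\|P\|$; see \cite{Szyld}. Hence $1/e(C)=\|JD^*\|^2$, which is the spectral radius of $(J^*J)(D^*D)$.

Use the coordinates $z_j=\Phi^{-1}(u_j)$, and let $h_p$ be the orthonormal Hermite polynomials. The vectors $a^{j,p}$ with $h_p\circ\Phi^{-1}$ in position $j$, for $p\ge1$, form an orthonormal basis of $\mathcal E$. In this basis $J^*J$ is block diagonal in $p$, with blocks $\Theta^{\circ p}$. The primitive of $h_p\circ\Phi^{-1}$ is $-p^{-1/2}(h_{p-1}\Phi')\circ\Phi^{-1}$. By \eqref{eq:parts},
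\[
 Da^{j,p}=v^\top\Theta^{-1}z-\operatorname{div}v,
\]
where the vector field $v$ has $j$th component $p^{-1/2}h_{p-1}(z_j)$ and all others zero. By Gaussian integration by parts, the inner product of two such expressions, with fields $v$ and $\tilde v$, is $\E[v^\top\Theta^{-1}\tilde v]+\sum_{i,l}\E[\partial_iv_l\,\partial_l\tilde v_i]$. So $D^*D$ is block diagonal too, with blocks $p^{-1}\Theta^{-1}\circ\Theta^{\circ(p-1)}+(1-1/p)I$. This proves the first formula.

For $d=2$ and $r=|\theta|$, the eigenvalues of the $p$th product of blocks are
\[
 (1\pm r^p)\Bigl\{1+\frac{r^2\mp r^p}{p(1-r^2)}\Bigr\}.
\]
Both equal one for $p=1$. For $p\ge2$ we have $1-r^p\le p(1-r^2)/2$. The eigenvalue with the lower signs is therefore at most $1+r^2/2$, which does not exceed the one with the upper signs at $p=2$. The eigenvalue with the upper signs is at most $\frac32(1+r^2)<3$, and for fixed $p$ it tends to $3-2/p$ as $r\to1$. \qed

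\end{document}
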